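# Asymptotics of the Order-m Frontier Estimator: a Convexity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected minimum input function of order $m$ is a standard robust benchmark in efficiency analysis. The main theorem of Cazals, Florens and Simar (2002) states that its empirical version is strongly consistent and asymptotically normal at the rate $\sqrt n$. The setting is an i.i.d. sample with compact support, a fixed order $m$ and an interior output level.

We give a short elementary proof of this theorem, with the same variance and no additional assumption. By convexity, the estimator always lies above its linear approximation. The mean absolute error of that approximation is therefore just the bias, which is bounded through the chance of drawing the same firm twice in $m$ draws. No empirical process inequality, functional differentiability or theory of $U$- or $L$-statistics is used.

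As an extension, we let $m$ grow when the input is bounded and its conditional distribution function behaves like a power near the frontier. The limit is then normal if $m\to\infty$ with $m/n\to0$, and Weibull if $m/n\to\infty$.

**Keywords:** order-$m$ frontier, asymptotic normality, convexity, sampling with replacement.

**JEL Classification:** C13, C14, D20.

## 1 Introduction

Following Farrell (1957), the efficiency of a firm is measured by comparing it with the boundary of the production set $\Psi$, the set of feasible pairs of inputs and outputs. Envelopment estimators of this boundary, such as the Free Disposal Hull (FDH) of Deprins, Simar and Tulkens (1984), are driven by the most extreme firms in the sample. Cazals, Florens and Simar (2002), hereafter CFS, proposed a milder benchmark: the expected smallest input $\varphi_m(y)$ among $m$ firms producing at least $y$. Inference on it rests on their Theorem 3.1, which gives the consistency and asymptotic normality of the plug-in estimator for fixed $m$ and compact support.

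The difficulty in that theorem is to show that the estimator differs negligibly from a sample mean. Three approaches are available.

The first is the one of CFS. They use the Fréchet differentiability of $\varphi_m(y)$ as a functional of the joint survivor function, and control the remainder by the Dvoretzky–Kiefer–Wolfowitz inequality in several dimensions. Their asymptotic theory was developed further by Daouia and Gijbels (2011) and, for slowly increasing orders, by Daouia, Florens and Simar (2012).

The second regards the estimator as a $V$-statistic computed on a subsample. One compares it with the associated $U$-statistic by counting repeated indices (Serfling, 1980, Section 5.7.3). One then applies the theorem of Hoeffding (1948), which rests on a projection and on the variance formula for $U$-statistics.

The third regards it as a linear combination of order statistics, to which the results of Stigler (1974) or Boos (1979) apply. In this line, Lando and Tedesco (2026) recently obtained normal limits for estimated expected order statistics from the weak convergence of the quantile process, assuming in particular a locally absolutely continuous quantile function.

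Our proof uses instead the *sign* of the remainder. A nonnegative random variable is small as soon as its mean is small, and here the mean is a bias which can be bounded in one line. Compared with the first approach, we need no bound on the fluctuations of the empirical survivor function. Compared with the second, we keep only the count of repeated indices and replace Hoeffding's theorem by the fact that $t^m$ lies above its tangents. The probabilistic limit theorems needed are the strong law and the central limit theorem for bounded i.i.d. real variables, with Slutsky's lemma.

Both ingredients have a history. The count of repeated indices is the classical birthday bound. An exact expansion with a remainder of constant sign is familiar in entropy estimation (see Paninski, 2003). We have not met their combination as a proof of the present theorem. For consistency, the argument of CFS is already elementary and we keep it, making the treatment of null sets explicit.

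Section 2 sets the notation. Section 3 states the theorem and gives its complete proof. Section 4 contains extensions, on which that proof does not depend, and Section 5 sums up. The output orientation is treated in Appendix A.

## 2 The Order-m Frontier and its Estimator

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a random vector $(X,Y)$ in $\mathbb R_+\times\mathbb R_+^q$, where $X$ is the input and $Y$ the vector of outputs. Inequalities between vectors are componentwise. Write

$$S(u,y)=\mathrm{Prob}(X\ge u,\,Y\ge y),\qquad S_Y(y)=\mathrm{Prob}(Y\ge y).$$

We fix an output level $y$ and work under the following assumption.

**Assumption 2.1** *We have $\pi:=S_Y(y)>0$, and $X\le M$ for some constant $M$.*

The hypotheses of CFS imply it. Indeed, compact support bounds $X$. Moreover, if $y$ is interior to the support of $Y$, the open orthant above $y$ meets that support and so has positive probability.

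Let $I=\{i\le n: Y_i\ge y\}$ and let $N$ be the number of its elements. The conditional survivor function and its empirical version are

$$s(u)=\frac{S(u,y)}{\pi},\qquad \hat s(u)=\frac1N\sum_{i\in I}\mathbb 1(X_i\ge u).\tag{2.1}$$

We put $\hat s=0$ if $N=0$. This convention has no effect on the limits, since $N/n\to\pi$ a.s. Specifying $I$ imposes a separate condition on each observation. Hence, given $I$, the inputs $X_i$, $i\in I$, are independent with survivor function $s$.

**Definition 2.1** *For an integer $m\ge1$, the order-$m$ frontier at $y$ and its estimator are*

$$\varphi_m(y)=\int_0^\infty s(u)^m\,du,\qquad \hat\varphi_{m,n}(y)=\int_0^\infty \hat s(u)^m\,du.\tag{2.2}$$

The mean of a nonnegative variable is the integral of its survivor function, and the minimum of $m$ independent draws from $s$ has survivor function $s^m$. So $\varphi_m(y)$ is the expected value of that minimum, as in CFS. In the same way, when $N\ge1$,

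$$\hat\varphi_{m,n}(y)=\frac1{N^m}\sum_{(i_1,\dots,i_m)\in I^m}\min(X_{i_1},\dots,X_{i_m}).\tag{2.3}$$

We drop the argument $y$ in the proofs.

## 3 Asymptotic Properties

The following statement contains Theorem 3.1 of CFS. Ties are allowed, and $\mathcal N(0,0)$ denotes the point mass at zero.

**Theorem 3.1** *Under Assumption 2.1, for every fixed integer $m\ge1$, as $n\to\infty$:*

*(i) $\hat\varphi_{m,n}(y)\to\varphi_m(y)$ a.s.;*

*(ii) $\sqrt n\,(\hat\varphi_{m,n}(y)-\varphi_m(y))$ converges in distribution to $\mathcal N(0,\sigma^2(y))$, where $\sigma^2(y)=E[\Gamma(X,Y)^2]$ and*

$$\Gamma(X,Y)=\frac{m}{S_Y(y)^m}\int_0^\infty S(u,y)^{m-1}\,\mathbb 1(X\ge u,Y\ge y)\,du-\frac{m\varphi_m(y)}{S_Y(y)}\,\mathbb 1(Y\ge y).$$

**Proof:**

(i) For each $u$, the strong law gives $\hat s(u)\to s(u)$ a.s. By Fubini's theorem, with probability one this convergence holds for almost every $u$. Apply bounded convergence on $[0,M]$ to (2.2).

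(ii) Put

$$g(x)=m\int_0^\infty s(u)^{m-1}\,[\mathbb 1(x\ge u)-s(u)]\,du.\tag{3.1}$$

Then $|g(X)|\le mM$, $E(g(X)\mid Y\ge y)=0$ and $\Gamma(X,Y)=g(X)\mathbb 1(Y\ge y)/\pi$. Define the remainder

$$R_n=N(\hat\varphi_{m,n}-\varphi_m)-\sum_{i\in I}g(X_i),$$

which vanishes when $N=0$.

*The remainder is nonnegative.* The convex function $t^m$ lies above its tangents on $[0,1]$, so

$$R_n=N\int_0^\infty\big[\hat s^{\,m}-s^m-ms^{m-1}(\hat s-s)\big]\,du\ \ge\ 0.\tag{3.2}$$

*Its mean is bounded.* Condition on $I$, with $N\ge1$. In (2.3), a term with distinct indices has mean $\varphi_m$. The other terms are at most $M$, and their proportion is at most $\binom m2/N$, because any two given indices coincide in a proportion $1/N$ of the terms. Since the $g(X_i)$, $i\in I$, have conditional mean zero,

$$E(R_n\mid I)=N\big[E(\hat\varphi_{m,n}\mid I)-\varphi_m\big]\le\binom m2M.\tag{3.3}$$

Therefore $E|R_n|=E R_n\le\binom m2M$, and $R_n/\sqrt n\to0$ in probability. When $N\ge1$, the definition of $R_n$ reads

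$$\sqrt n\,(\hat\varphi_{m,n}-\varphi_m)=\frac{n\pi}{N}\left[\frac1{\sqrt n}\sum_{i=1}^n\Gamma(X_i,Y_i)+\frac{R_n}{\pi\sqrt n}\right].\tag{3.4}$$

As $n\pi/N\to1$ a.s., the central limit theorem and Slutsky's lemma give (ii). ■

Note that the proof also gives finite sample information, with constants that do not depend on $q$. By (3.2) and (3.3), when $N\geq1$ the bias of the estimator given $I$ lies between $0$ and $\binom m2M/N$.

## 4 Extensions

### 4.1 Several output levels, several inputs, unbounded inputs

Consider output levels $y^1,\dots,y^r$ satisfying Assumption 2.1, and let $\Gamma_k$ be the function $\Gamma$ at $y^k$. Formula (3.4) holds in each coordinate. The multivariate central limit theorem then gives joint asymptotic normality, with covariances $E[\Gamma_k(X,Y)\Gamma_l(X,Y)]$. This is formula (3.12) of CFS.

Suppose next that $X$ is a bounded vector of $p$ inputs, and let $x$ have positive components. The order-$m$ efficiency score of $(x,y)$ is the expected minimum of $m$ independent copies of $W=\max_j X^j/x^j$, given $Y\ge y$. Its estimator is (2.3) with $W_i$ in place of $X_i$. If $S_Y(y)>0$, Theorem 3.1 applies directly to $(W,Y)$.

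Finally, part (ii) holds for an unbounded scalar input, provided that $\pi>0$ and that both $\varphi_1(y)=E(X\mid Y\ge y)$ and $\sigma^2(y)$ are finite. The integrals in the proof then converge absolutely. Each term of (2.3) is at most $X_{i_1}$, so (3.3) holds with $\varphi_1(y)$ in place of $M$. The rest is unchanged.

### 4.2 Letting the order grow with the sample size

Let $\varphi(y)=\inf\{u:s(u)<1\}$ be the full frontier. When $m$ grows, the distribution near $\varphi(y)$ matters. We use the input-oriented form of the condition in Corollary 2.1 of Daouia, Florens and Simar (2010).

**Assumption 4.1** *There are $\ell,\rho>0$ such that $\mathrm{Prob}(X<\varphi(y)+t,\,Y\ge y)\sim\ell t^\rho$ as $t\downarrow0$.*

Write $f(t)=1-s(\varphi+t)$ and $L=M-\varphi$. Below, $c$ and $C$ are positive constants which depend on neither $m$ nor $n$ and may change from line to line. Since $f$ is monotone, Assumptions 2.1 and 4.1 give $ct^\rho\le f(t)\le Ct^\rho$ on $[0,L]$. Hence, for all $a>0$,

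$$\int_0^Le^{-af}\,dt\le Ca^{-1/\rho},\qquad \int_0^Lfe^{-af}\,dt\le Ca^{-1-1/\rho}.\tag{4.1}$$

The second bound follows from the first because $fe^{-af/2}\le2/a$.

Daouia, Florens and Simar (2012) obtain a normal limit for slowly increasing $m$. A finer count of the repeated indices extends the proof of Section 3 to the whole range $m=o(n)$. We now write $\sigma_m^2(y)$ for the variance in Theorem 3.1.

**Theorem 4.1** *Under Assumptions 2.1 and 4.1, if $m\to\infty$ and $m/n\to0$, then $\sqrt n\,(\hat\varphi_{m,n}(y)-\varphi_m(y))/\sigma_m(y)$ converges in distribution to $\mathcal N(0,1)$.*

**Proof:** Put $h=m^{-1/\rho}$. Condition on $I$ with $N\ge2m$, an event whose probability tends to one, and let $\delta=m/N\le1/2$. Draw $m$ indices uniformly from $I$ with replacement, and let $J$ be the number of distinct ones. Expanding the power gives $E(\hat s(u)^m\mid I)=E(s(u)^J\mid I)$.

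Whatever the earlier draws, each draw is a repetition with probability at most $\delta$. Conditioning on the draws one at a time, we get, at $u=\varphi+t$,

$$E(\hat s^{\,m}\mid I)-s^m\le(s+\delta f)^m-s^m\le m\delta f\,e^{-(m-1)f/2},$$

where the last step uses $s+\delta f\le1-f/2$. For $u<\varphi$ we have $\hat s=s=1$. Integrating and using (4.1) gives $E(R_n\mid I)\le Cmh$. Since $R_n\ge0$, it follows that $R_n=O_p(mh)$.

For $x\in[\varphi,M]$ the integrand in (3.1) vanishes outside $[\varphi,M]$. So (4.1) also gives $|\Gamma(X,Y)|\le Cmh$ a.s. Next,

$$\pi\sigma_m^2=m^2\iint s(u)^{m-1}s(v)^{m-1}\,s(\max(u,v))\,[1-s(\min(u,v))]\,du\,dv.$$

For large $m$ we have $c/m\le1-s\le C/m$ on $[\varphi+h,\varphi+2h]$. The integrand is nonnegative, and it is at least $c/m$ when $u$ and $v$ are in this interval. Thus $\sigma_m^2\ge cmh^2$, and

$$\frac{mh}{\sqrt n\,\sigma_m}\le C\sqrt{m/n}\to0.$$

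Divide (3.4) by $\sigma_m$. The remainder tends to zero in probability. The centered summands $\Gamma(X_i,Y_i)/(\sqrt n\sigma_m)$ have total variance one and tend to zero uniformly, so Lindeberg's central limit theorem applies. ■

For large orders, the estimator behaves like the FDH estimator $\hat\varphi_n(y)=\min_{i\in I}X_i$, which we set to $0$ if $N=0$.

**Theorem 4.2** *Under Assumptions 2.1 and 4.1, if $n\to\infty$ and $m/n\to\infty$, then for every $t>0$,*

$$\mathrm{Prob}\big(n^{1/\rho}(\hat\varphi_{m,n}(y)-\varphi(y))\ge t\big)\to e^{-\ell t^\rho}.$$

**Proof:** The number $K(t)$ of indices $i\in I$ with $X_i<\varphi+t$ is binomial with parameters $n$ and $\pi f(t)$. This gives the known FDH limit:

$$\mathrm{Prob}\big(n^{1/\rho}(\hat\varphi_n-\varphi)\ge t\big)=\big[1-\pi f(tn^{-1/\rho})\big]^n+o(1)\to e^{-\ell t^\rho}.\tag{4.2}$$

If $m\ge n$ and $K\ge1$, then $(1-K/N)^m\le e^{-mK/n}\le e^{1-m/n}e^{-K}$. Hence, when $N\ge1$,

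$$0\le\hat\varphi_{m,n}-\hat\varphi_n=\int_0^L\Big(1-\frac{K(t)}N\Big)^m\mathbb 1(K(t)\ge1)\,dt\le e^{1-m/n}\int_0^Le^{-K(t)}\,dt.$$

Now $Ee^{-K(t)}=[1-(1-e^{-1})\pi f(t)]^n\le e^{-n\pi f(t)/2}$. By (4.1),

$$n^{1/\rho}\,E|\hat\varphi_{m,n}-\hat\varphi_n|\le Ce^{-m/n}\to0,$$

and the result follows from (4.2). ■

**Remark 4.1** *Relation to Theorem 3.2 of CFS.* The idea of comparing with the FDH estimator is theirs. They take $m$ of order $n\log n$, and quote (4.2) with $\rho=1+q$ from Park, Simar and Weiner (2000). Assumption 4.1 is equivalent to (4.2): for the converse, take $t=1$ and use the monotonicity of $f$. So Theorem 4.2 applies whenever the limit they quote holds, and the factor $\log n$ can be replaced by any factor tending to infinity.

## 5 Conclusions

For a bounded input and a fixed order, the asymptotic normality of the order-$m$ estimator follows from two elementary facts: a convex function lies above its tangents, and $m$ draws from a large sample rarely contain a repetition. The same proof covers finitely many output levels and several inputs. With a power law near the frontier, it extends to growing orders $m=o(n)$. We have not treated the functional limit theorem of CFS or their kernel estimator with environmental variables.

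## Appendix

### A The Output-Oriented Case

Let the output $Y$ be scalar with $0\le Y\le M$, and let $x$ be an input vector with $\mathrm{Prob}(X\le x)>0$. The order-$m$ production function $\psi_m(x)$ is the expected maximum of $m$ independent draws of $Y$, given $X\le x$.

The proof of Theorem 3.1 involves only a bounded nonnegative variable and a conditioning event of positive probability. We may take these to be $M-Y$ and $\{X\le x\}$. The expected minimum is then $M-\psi_m(x)$, and the same relation holds between the plug-in estimators. For fixed $m$, the plug-in estimator of $\psi_m(x)$ is therefore strongly consistent and asymptotically normal at the rate $\sqrt n$.
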